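# A Short Proof of the Existence of Weak Subgradients at Weak Efficient Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the main theorem (Theorem 3.1) of Long, Peng and Li (J. Optim. Theory Appl. 162:1–12, 2014), which provides a weak subgradient of a set-valued mapping at a weak efficient solution. Under their assumption that the increments of the mapping dominate its contingent derivative, the zero operator is such a subgradient. No separation theorem is used, and their convexity, boundedness and interior-point assumptions are not needed. Their second existence theorem (Theorem 3.2) is shown to be false as stated. We prove it when, in addition, the epigraph of the derivative has an interior point or the domain space is finite-dimensional.

**Keywords** Weak subgradient · Set-valued mapping · Contingent derivative · Weak efficient solution

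## 1 Introduction

Existence theorems for subgradients usually rest on the Hahn–Banach theorem in one of its forms, and this remains true for set-valued mappings. Yang [1] and Chen and Jahn [2] proposed two notions of weak subgradient for such mappings. Existence was obtained in [2] by separation, and was studied further by Peng et al. [3], Li and Guo [4], and Hernández and Rodríguez-Marín [5]. Long, Peng and Li [6] moved the convexity assumption from the mapping to its contingent derivative and stated two existence theorems. The first, [6, Theorem 3.1], concerns a weak efficient solution. Its proof builds a convex set from the derivative, finds an interior point of that set, separates the set from a point, excludes a vertical hyperplane, and converts the resulting functional into an operator. We know of no other published proof. The second, [6, Theorem 3.2], is deduced from an extension theorem of Zălinescu [7].

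In this paper, we prove the first theorem in full, directly from the definitions, by showing that the zero operator has all the required properties. The only ingredient is the classical necessary optimality condition of Corley [8] (see also Luc [9]): at a weak efficient solution, the contingent derivative avoids the negative interior of the ordering cone. We include its proof. This argument already occurs in step (II) of the proof in [6], but only for the direction $0$. Our observation is that, once it is used for all directions, the rest of that proof can be omitted.

The second theorem cannot be proved at its stated strength, because it is false. Its hypotheses yield a linear operator satisfying the subgradient inequality, but there may be no continuous one. We give a corrected statement and counterexamples. The latter build on an idea of Zălinescu [10], who used discontinuous linear functionals to refute related statements, including some in [4].

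## 2 Preliminaries

We work in the setting of [6]. The spaces $X$ and $Y$ are real and locally convex, and $L(X,Y)$ is the space of continuous linear operators from $X$ to $Y$. The cone $C\subset Y$ is closed, convex and pointed, with $\{0\}\ne C\ne Y$ and $\operatorname{int}C\neq\emptyset$. Put $W:=Y\setminus(-\operatorname{int}C)$. Then

$$W\text{ is a closed cone},\qquad W+C\subset W. \tag{1}$$

Indeed, $-\operatorname{int}C$ is open, is invariant under positive scaling, and misses $0$ because $C\ne Y$. Also, if $c\in C$ and $w+c\in-\operatorname{int}C$, then $w\in-\operatorname{int}C-C\subset-\operatorname{int}C$.

For $K\subset X$ and $F:K\rightrightarrows Y$, write $F(K):=\bigcup_{x\in K}F(x)$ and

$$\operatorname{Gr}F:=\{(x,y):x\in K,\ y\in F(x)\},\qquad \operatorname{epi}F:=\operatorname{Gr}F+(\{0\}\times C).$$

For $A\subset Y$, let $\operatorname{WMin}A:=\{y\in A:A-y\subset W\}$. A pair $(x_0,y_0)\in\operatorname{Gr}F$ is a *weak efficient solution* iff $y_0\in\operatorname{WMin}F(K)$. When $K$ is convex, $F$ is *$C$-convex* on $K$ iff

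$$\lambda F(x_1)+(1-\lambda)F(x_2)\subset F(\lambda x_1+(1-\lambda)x_2)+C,\quad\forall x_1,x_2\in K,\ \lambda\in[0,1].$$

**Definition 2.1** (see [6]) The *contingent derivative* of $F$ at $(x_0,y_0)\in\operatorname{Gr}F$ is the mapping $D=DF(x_0,y_0):X\rightrightarrows Y$ for which $v\in D(h)$ iff there are nets $t_\alpha>0$ and $(x_\alpha,y_\alpha)\in\operatorname{Gr}F$ with

$$(x_\alpha,y_\alpha)\to(x_0,y_0),\qquad t_\alpha(x_\alpha-x_0,\,y_\alpha-y_0)\to(h,v).$$

*Remark 2.1* The definition gives $0\in D(0)$ and $D(th)=tD(h)$ for $t>0$. If $\operatorname{Gr}F$ is a closed cone, then $DF(0,0)=F$. Indeed, all the limits above then lie in $\operatorname{Gr}F$, and each $w\in\operatorname{Gr}F$ is obtained from the sequence $w/n$ with $t_n=n$.

**Definition 2.2** [2] The *weak subdifferential* $\partial^wF(x_0)$ consists of the operators $T\in L(X,Y)$, called *weak subgradients*, such that

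$$F(x)-F(x_0)-T(x-x_0)\subset W,\quad\forall x\in K.$$

Both existence theorems of [6] assume that $K$ is convex, $x_0\in\operatorname{int}K$, $F$ has nonempty values and $y_0\in F(x_0)$. They involve the following conditions on $D=DF(x_0,y_0)$:

- (A1) $D$ is $C$-convex on $K-x_0$;
- (A2) $D(K-x_0)\subset a-\operatorname{int}C$ for some $a\in Y$;
- (A3) $F(x)-F(x_0)\subset D(x-x_0)+C$ for all $x\in K$;
- (A4) $D(0)\cap(-\operatorname{int}C)=\emptyset$.

Theorem 3.1 of [6] assumes (A1), (A2), (A3) and $y_0\in\operatorname{WMin}F(K)$. It concludes that there is $T\in\partial^wF(x_0)$ such that, for all $x\in K$,

$$T(x-x_0)\notin-\operatorname{int}C\quad\Leftrightarrow\quad T(x-x_0)\in C. \tag{2}$$

Theorem 3.2 of [6] assumes (A1), (A3), (A4) and that $X$ and $Y$ are separated. It asserts that $\partial^wF(x_0)\ne\emptyset$.

## 3 Existence of Weak Subgradients

We begin with the main result, which contains [6, Theorem 3.1].

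**Theorem 3.1** *Let $K$ be any subset of $X$, and let $F:K\rightrightarrows Y$, $x_0\in K$ and $y_0\in F(x_0)\cap\operatorname{WMin}F(K)$. If* (A3) *holds, then $T=0$ belongs to $\partial^wF(x_0)$ and satisfies* (2).

*Proof* Let $h\in X$. Every $v\in D(h)$ is a limit of vectors $t_\alpha(y_\alpha-y_0)$ with $t_\alpha>0$ and $y_\alpha\in F(K)$. Since $y_0\in\operatorname{WMin}F(K)$, these vectors lie in the closed cone $W$, and hence so does $v$. By (A3) and (1),

$$F(x)-F(x_0)\subset D(x-x_0)+C\subset W+C\subset W,\quad\forall x\in K.$$

Thus $0\in\partial^wF(x_0)$. For $T=0$ both sides of (2) are true, because $0\in W\cap C$. □

*Remark 3.1* Nothing is lost by taking $T=0$, since the hypotheses of [6, Theorem 3.1] do not guarantee any other weak subgradient. For $X=Y=K=\mathbb R$, $C=\mathbb R_+$, $F\equiv\{0\}$ and $x_0=y_0=0$, they all hold with $a=1$, and $\partial^wF(0)=\{0\}$.

The next example is covered by Theorem 3.1 but not by [6, Theorem 3.1].

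*Example 3.1* Let $X=K=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$ and $F(x)=\{\min(|x_1|,|x_2|)\}$. The origin is a weak efficient solution. There $D=F$ by Remark 2.1, so (A3) holds. Conditions (A1) and (A2) fail, as $\min(|x_1|,|x_2|)$ is neither convex nor bounded above.

We turn to the second theorem of [6]. Its conclusion is valid except for the continuity of the operator. The proof below uses the standard scalarization along an interior direction of $C$ (see Gerth and Weidner [11]). It also uses the algebraic Hahn–Banach theorem: every real-valued sublinear function on a real vector space has a linear minorant.

**Theorem 3.2** *Let $K\subset X$ be convex, let $F:K\rightrightarrows Y$ have nonempty values, and let $x_0\in\operatorname{int}K$, $y_0\in F(x_0)$ and $e\in\operatorname{int}C$. If* (A1), (A3) *and* (A4) *hold, then there is a linear, possibly discontinuous, functional $\ell$ on $X$ such that*

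$$F(x)-F(x_0)-\ell(x-x_0)e\subset W,\quad\forall x\in K. \tag{3}$$

*If, in addition, $\operatorname{int}(\operatorname{epi}D)\ne\emptyset$, or $X$ is separated and finite-dimensional, then $\ell$ is continuous, and so $\ell(\cdot)e\in\partial^wF(x_0)$.*

*Proof* By (A3), $D$ has nonempty values on $K-x_0$, which is a neighborhood of $0$. Any two vectors can be scaled into this neighborhood by a common positive factor. Hence positive homogeneity and (A1), with $\lambda=1/2$, give

$$D(h)\ne\emptyset,\qquad D(h)+D(k)\subset D(h+k)+C,\quad\forall h,k\in X.$$

Put $P(h):=\{t\in\mathbb R:te\in D(h)+C\}$. This set is nonempty because $e\in\operatorname{int}C$. We have $P(h)+P(k)\subset P(h+k)$ and $P(sh)=sP(h)$ for $s>0$. Moreover, $P(0)=\mathbb R_+$ by (A4) and $0\in D(0)$. In particular, $P(h)+P(-h)\subset\mathbb R_+$, so $P(h)$ is bounded below. Therefore $p(h):=\inf P(h)$ is real-valued and sublinear. Choose a linear $\ell\le p$.

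If some $v\in D(h)$ satisfied $\ell(h)e-v\in\operatorname{int}C$, then $\ell(h)-\varepsilon\in P(h)$ for small $\varepsilon>0$, contrary to $\ell\le p$. Thus $D(h)-\ell(h)e\subset W$, and (3) follows from (A3) and (1).

Suppose that $\operatorname{int}(\operatorname{epi}D)\neq\emptyset$. Then $U\times\{y\}\subset\operatorname{epi}D$ for some nonempty open set $U$ and some $y\in Y$. Take $t$ with $te-y\in C$. Then $\ell\le p\le t$ on $U$, so $\ell$ is continuous. If $X$ is separated and finite-dimensional, every linear functional on $X$ is continuous. □

*Remark 3.2* The proof of [6, Theorem 3.2] asserts that the epigraph of the restriction of $D$ to $K-x_0$ has nonempty interior, in order to apply the extension theorem of [7]. Theorem 3.2 covers every case in which this assertion is true. The next section shows that it does not follow from the hypotheses.

## 4 Nonexistence of Weak Subgradients

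The mapping used in [10] is $F(x)=\{f(x)\}$, where $f$ is a discontinuous linear functional on a normed space. It does not refute [6, Theorem 3.2]: its graph is dense in $X\times\mathbb R$, so $D(0)=\mathbb R$ and (A4) fails. We add a second component that makes the graph closed.

For a nonempty set $\Gamma$, let $Z$ be the Banach space of bounded real functions on $\Gamma$ with the supremum norm. Let $Z_+$ be its cone of nonnegative functions and $\mathbf 1$ the constant function $1$. In this section,

$$Y:=\mathbb R\times Z,\qquad C:=\mathbb R_+\times Z_+.$$

This cone has all the properties required in Section 2.

**Proposition 4.1** *Let $f$ be a discontinuous linear functional on a normed space $X$. Let $F(x)=\{f(x)\}\times Q(x)$ for $x\in X$, where each $Q(x)\subset Z$ contains a half-line with direction $-\mathbf 1$. If $\operatorname{Gr}F$ is a closed cone, then all the hypotheses of* [6, Theorem 3.2] *hold with $K=X$ and $(x_0,y_0)=(0,0)$, but $\partial^wF(0)=\emptyset$.*

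*Proof* We have $0\in F(0)$, and $D=F$ by Remark 2.1. The half-line gives $Q(x)+\operatorname{int}Z_+=Z$, so

$$D(x)+C=[f(x),+\infty)\times Z.$$

Conditions (A1) and (A3) now follow from the linearity of $f$. Condition (A4) holds because every element of $D(0)$ has first coordinate $0$.

Let $T=(T_1,T_2)\in L(X,Y)$. The linear functional $f-T_1$ is nonzero, so $f(x)<T_1(x)$ for some $x$. Choose $q\in Q(x)$ with $T_2(x)-q\in\operatorname{int}Z_+$. Then $(f(x),q)-T(x)$ lies both in $F(x)-F(0)-T(x)$ and in $-\operatorname{int}C$. Hence $T\notin\partial^wF(0)$. □

The first example has $Y=\mathbb R^2$ and $C=\mathbb R^2_+$.

*Example 4.1* Let $Z=\mathbb R$, and let $X$ be the space of finitely supported real sequences with the supremum norm. Put

$$f(x):=\sum_{n\ge1}x_n,\qquad g(x):=\sum_{n\ge1}n|x_n|,\qquad Q(x):=(-\infty,-g(x)].$$

The functional $f$ is unbounded on the unit ball, and $\operatorname{Gr}F$ is a cone. To see that the graph is closed, let $(x^k,f(x^k),t_k)\in\operatorname{Gr}F$ converge to $(x,s,t)$, and put $M:=\sup_k(-t_k)<+\infty$. The seminorm $g$ is the supremum of its continuous partial sums, so it is lower semicontinuous. Hence $g(x)\le-t\le M$. Splitting the sum at any index $N\ge1$ gives

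$$|f(x^k)-f(x)|\le N\|x^k-x\|+\frac{g(x^k-x)}{N}\le N\|x^k-x\|+\frac{2M}{N}.$$

Letting $k\to\infty$ and then $N\to\infty$, we obtain $s=f(x)$. Thus $(x,s,t)\in\operatorname{Gr}F$, and Proposition 4.1 applies.

*Remark 4.1* Finitely supported sequences were also used by Wachsmuth [12], who constructed a finite, lower semicontinuous convex function with empty subdifferential. That phenomenon depends on incompleteness. The failure of [6, Theorem 3.2] does not, as the next example shows.

*Example 4.2* Let $X$ be any infinite-dimensional normed space, $f$ a discontinuous linear functional on $X$, and $\Gamma$ the unit sphere of $X$. Write $\delta_u\in Z$ for the function equal to $1$ at $u$ and to $0$ elsewhere. Put

$$z(0):=0,\qquad z(x):=\big(\|x\|+|f(x)|\big)\,\delta_{x/\|x\|}\quad(x\ne0),\qquad Q(x):=z(x)+\mathbb R\mathbf 1.$$

Then $\operatorname{Gr}F$ is a cone, being the union of the closed half-planes

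$$H_u:=\mathbb R_+\,(u,f(u),z(u))+\mathbb R\,(0,0,\mathbf 1),\quad u\in\Gamma.$$

Let $w_k=(x_k,f(x_k),z(x_k)+t_k\mathbf 1)$ converge to $w$. If a single $H_u$ contains $w_k$ for infinitely many $k$, then $w\in H_u$. Otherwise, after passing to a subsequence, the $x_k$ are nonzero and the directions $u_k=x_k/\|x_k\|$ are pairwise distinct. Evaluating the last component at $u_1$ shows that $t_k$ converges to some $t$. Hence $z(x_k)$ converges uniformly. Its pointwise limit is $0$, so $\|x_k\|+|f(x_k)|\to0$ and $w=(0,0,t\mathbf 1)\in\operatorname{Gr}F$. The graph is therefore closed, and Proposition 4.1 applies.

## 5 Conclusions

At a weak efficient solution, condition (A3) alone makes the zero operator a weak subgradient. This proves [6, Theorem 3.1] in full, with fewer assumptions and without any separation or extension theorem. The statement of [6, Theorem 3.2] holds when the epigraph of the contingent derivative has an interior point, and when $X$ is finite-dimensional. Without an additional assumption, it fails on every infinite-dimensional normed space $X$ for a suitable ordered Banach space $Y$ and mapping $F$.
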